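# A Short Convergence Proof for Convex Optimization over Fixed Point Sets of Quasi-nonexpansive and Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka gave an algorithm for minimizing a strongly convex function with Lipschitz gradient over the common fixed points of two mappings on Euclidean space. One mapping is nonexpansive, and the other is quasi-firmly nonexpansive and fixed-point closed. The algorithm converges when its step sizes vanish but are not summable and its averaging parameters stay away from 0 and 1. We give a short, self-contained proof of this theorem. The proof consists of one inequality and an examination of the indices at which that inequality does not force descent. It needs no preliminary bound on the iterates, no contraction estimate, no auxiliary lemma on real sequences, and no separation of monotone from nonmonotone behavior. The same argument gives strong convergence in Hilbert space for a strongly monotone, Lipschitz operator and two quasi-nonexpansive mappings that satisfy the demiclosedness condition.

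**Keywords:** quasi-nonexpansive mapping, nonexpansive mapping, fixed point optimization algorithm, variational inequality

**MSC:** 90C25, 47H09, 47J25

## 1. Introduction

### 1.1. Background

Allocating bandwidth in a network means maximizing a concave utility under link capacities and, possibly, a convex constraint imposed by an operator. Projecting onto the resulting feasible set is expensive, but each kind of constraint can be described by a mapping that is cheap to evaluate. The capacity constraints define the fixed point set of a product of projections onto simple sets, which is nonexpansive. The operator's constraint defines the fixed point set of a subgradient projection, which is quasi-firmly nonexpansive but may be discontinuous. These observations led Iiduka [9] to the following abstract problem.

### 1.2. Main problem and our objective

The terminology is recalled in Section 2.

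**Problem 1.1** ([9, Problem 1.2]). *Assume that*

- (A1) $Q\colon\mathbb R^S\to\mathbb R^S$ *is quasi-firmly nonexpansive and fixed-point closed;*
- (A2) $T\colon\mathbb R^S\to\mathbb R^S$ *is nonexpansive and* $X:=\mathrm{Fix}(T)\cap\mathrm{Fix}(Q)\neq\emptyset$*;*
- (A3) $f\colon\mathbb R^S\to\mathbb R$ *is continuously differentiable, and* $\nabla f$ *is $c$-strongly monotone and $L$-Lipschitz continuous, where* $c,L>0$.

*Find $x^\star\in X$ such that $\langle x-x^\star,\nabla f(x^\star)\rangle\ge0$ for all $x\in X$.*

The main theorem of [9] states that Algorithm 3.1 below converges to the solution of this problem. Our objective is a simpler proof of that theorem with no additional assumption.

### 1.3. Related work and the contributions of this paper

The algorithm belongs to the family of hybrid steepest descent methods of Yamada [16] and of Yamada and Ogura [17]. Its analysis in [9] follows Maingé [12]. A contraction estimate first shows that the iterates are bounded. Two separate arguments then treat the cases in which the distance to the solution is, and is not, eventually nonincreasing. The second case uses Maingé's lemma on real sequences [11, 12].

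The shortest alternative route that we know uses the lemma of Saejung and Yotkaew [13] or that of He and Yang [8]; see [2, Lemma 3.1] for a recent lemma of this type. These results extend Xu's lemma [15] and absorb the treatment of nonmonotone sequences. The usual way to verify their hypotheses still begins by bounding the iterates. There are also general convergence theorems for sequences of strongly quasi-nonexpansive mappings [1, 5, 6, 7], and appealing to one of them moves the work into its proof. For example, [7, Theorem 2.17] rests on a boundedness lemma and a convergence theorem from [6].

The devices used here have precedents:

- Estimating a gradient step at its endpoint is standard for proximal gradient methods [3, Lemma 2.3].
- Comparing an iterate with the one produced at the last exceptional index is the idea of Maingé's lemma.
- Cabot [4] and Solodov [14] sort indices by objective value and use bounded level sets in their work on bilevel optimization.
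- Kohlenbach and Powell [10, Lemma 3.4] isolate the principle that a nonnegative sequence tends to zero if it descends by nonsummable amounts whenever it is not small.

Our contribution is to combine these devices so that the preparatory steps and the case distinction disappear. We derive a one-step inequality in which the objective enters through a *fixed coercive quadratic*, with no remainder that has to be bounded along the trajectory. A single scalar test then gives boundedness, asymptotic feasibility, and approximate optimality together, on a set of indices that controls the whole sequence.

Section 2 fixes the terminology. Section 3 states and proves the theorem. Section 4 applies the proof in Hilbert space, and Section 5 concludes.

## 2. Mathematical Preliminaries

Let $H$ be a real Hilbert space, with $H=\mathbb R^S$ in Section 3, and let $I$ be its identity mapping. We use the identity

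$$
\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\qquad(x,y\in H,\ t\in\mathbb R). \tag{1}
$$

### 2.1. Nonexpansivity and quasi-nonexpansivity

A mapping $U\colon H\to H$ with $\mathrm{Fix}(U):=\{x: U(x)=x\}\ne\emptyset$ is

- *nonexpansive* if $\|U(x)-U(y)\|\le\|x-y\|$ for all $x,y\in H$;
- *quasi-nonexpansive* if this holds for all $x\in H$ and $y\in\mathrm{Fix}(U)$;
- *quasi-firmly nonexpansive* if $U=(I+R)/2$ with $R$ quasi-nonexpansive;
- *fixed-point closed* if $z_n\to z$ and $z_n-U(z_n)\to0$ imply $U(z)=z$.

A quasi-firmly nonexpansive mapping is quasi-nonexpansive, by the triangle inequality. A nonexpansive mapping is quasi-nonexpansive and, being continuous, fixed-point closed. Thus *both $Q$ and $T$ in Problem 1.1 are quasi-nonexpansive and fixed-point closed*. We use nothing else about them.

### 2.2. Monotone variational inequality

An operator $A\colon H\to H$ is *$c$-strongly monotone* and *$L$-Lipschitz continuous* if, for all $x,y\in H$,

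$$
\langle A(x)-A(y),x-y\rangle\ge c\|x-y\|^2,\qquad \|A(x)-A(y)\|\le L\|x-y\|.
$$

As in [9], two standard facts show that the problem is well posed.

**Proposition 2.1.**

- (a) [17, Proposition 1(a)] *The fixed point set of a quasi-nonexpansive mapping is closed and convex.*
- (b) (See [7, Section 1].) *If $D\subset H$ is nonempty, closed, and convex, and $A$ is strongly monotone and Lipschitz continuous, then exactly one $x^\star\in D$ satisfies $\langle x-x^\star,A(x^\star)\rangle\ge0$ for all $x\in D$.*

Hence Problem 1.1 has a unique solution, which is the minimizer of $f$ over $X$. Proposition 2.1 plays no further part in the convergence proof.

## 3. Fixed Point Optimization Algorithm for Solving Problem 1.1

**Algorithm 3.1** ([9]).

*Step 0. Choose $x_0\in\mathbb R^S$, $\mu>0$, $\alpha\in(0,1)$, $(\alpha_n)\subset(0,1]$, and $(\beta_n)\subset(0,1)$.*

*Step 1. For $n=0,1,\dots$, compute*

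$$
\begin{cases}
u_n:=\alpha x_n+(1-\alpha)Q(x_n),\\
y_n:=u_n-\mu\alpha_n\nabla f(u_n),\\
x_{n+1}:=\beta_nx_n+(1-\beta_n)T(y_n).
\end{cases}
$$

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold and that*

$$
\text{(i) }\lim_{n\to\infty}\alpha_n=0,\qquad
\text{(ii) }\sum_{n=0}^\infty\alpha_n=\infty,\qquad
\text{(iii) }0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1.
$$

*Then the sequence $(x_n)$ of Algorithm 3.1 converges to the unique solution $x^\star$ of Problem 1.1.*

This is [9, Theorem 3.1], except that its condition $\mu<2c/L^2$ is not needed.

The algorithm in [9] is printed with the requirement $\alpha>0$, but the proof there uses $\alpha(1-\alpha)>0$, and the restriction $\alpha<1$ is necessary. Indeed, take $S=1$, $T=I$, $Q\equiv1$, $f(x)=x^2/2$, $\mu=1$, and $x_0=0$. For any $\alpha\ge1$, induction gives $x_n\le0$ for all $n$, whereas $x^\star=1$.

### 3.1. Proof of Theorem 3.1

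Move the origin to $x^\star$. That is, replace $x_n$ by $x_n-x^\star$, $f$ by $f(\cdot+x^\star)$, and each $U\in\{Q,T\}$ by $U(\cdot+x^\star)-x^\star$. This preserves the algorithm and the assumptions. Now $x^\star=0$, so $\|Q(x)\|\le\|x\|$ and $\|T(x)\|\le\|x\|$ for all $x$.

Put $A:=\nabla f$, $\lambda_n:=\mu\alpha_n$, and

$$
h(y):=c\|y\|^2+2\langle A(0),y\rangle .
$$

The quadratic $h$ is bounded below and has bounded sublevel sets. Since $0$ solves Problem 1.1,

$$
h(z)\ge c\|z\|^2\qquad(z\in X). \tag{2}
$$

**Lemma 3.1.** *For every $n$,*

$$
\|x_{n+1}\|^2\le\|x_n\|^2-(1-\beta_n)\bigl(r_n+\lambda_nh(y_n)\bigr), \tag{3}
$$

*where*

$$
r_n:=\alpha(1-\alpha)\|x_n-Q(x_n)\|^2+\Bigl(1-\frac{\lambda_nL^2}{c}\Bigr)\|u_n-y_n\|^2+\beta_n\|x_n-T(y_n)\|^2 .
$$

*Proof.* Strong monotonicity, Lipschitz continuity, and the inequality $2Lst\le (L^2/c)s^2+ct^2$ give

$$
\begin{aligned}
2\langle A(u_n),y_n\rangle
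&\ge2\langle A(0),y_n\rangle+2c\|y_n\|^2-2L\|u_n-y_n\|\,\|y_n\|\\
&\ge h(y_n)-(L^2/c)\|u_n-y_n\|^2 .
\end{aligned}
$$

Since $u_n-y_n=\lambda_nA(u_n)$, we have $\|y_n\|^2=\|u_n\|^2-\|u_n-y_n\|^2-2\lambda_n\langle A(u_n),y_n\rangle$. This yields the middle inequality below, and (1) yields the other two:

$$
\begin{aligned}
\|u_n\|^2&\le\|x_n\|^2-\alpha(1-\alpha)\|x_n-Q(x_n)\|^2,\\
\|y_n\|^2&\le\|u_n\|^2-(1-\lambda_nL^2/c)\|u_n-y_n\|^2-\lambda_nh(y_n),\\
\|x_{n+1}\|^2&\le\beta_n\|x_n\|^2+(1-\beta_n)\bigl(\|y_n\|^2-\beta_n\|x_n-T(y_n)\|^2\bigr).
\end{aligned}
$$

Substituting each line into the next proves (3). □

*Proof of Theorem 3.1.* By (i) and (iii), after discarding finitely many terms we may assume that $\lambda_nL^2/c\le1/2$ and $b\le\beta_n\le1-b$ for some $b>0$. The three coefficients in $r_n$ are then bounded below by a positive constant. Fix $\varepsilon>0$ and set

$$
J:=\{n:\ r_n+\lambda_nh(y_n)\le\varepsilon\lambda_n\}.
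$$

For $n\notin J$, (3) gives $\|x_{n+1}\|^2\le\|x_n\|^2-b\varepsilon\lambda_n$. Because $\sum\lambda_n=\infty$, this cannot hold for all large $n$, so $J$ is infinite. It also shows that $\|x_m\|\le\|x_{n+1}\|$ when $n$ is the last element of $J$ smaller than $m$. Therefore

$$
\limsup_{m\to\infty}\|x_m\|\le\limsup_{n\to\infty,\ n\in J}\|x_{n+1}\|. \tag{4}
$$

For $n\in J$, the definition of $J$ gives

$$
h(y_n)\le\varepsilon\qquad\text{and}\qquad0\le r_n\le\lambda_n(\varepsilon-\min h). \tag{5}
$$

Thus, along $J$, the sequence $(y_n)$ is bounded and the three differences in $r_n$ tend to zero. Since $x_n-u_n=(1-\alpha)(x_n-Q(x_n))$ and $x_{n+1}-x_n=(1-\beta_n)(T(y_n)-x_n)$, it follows that, along $J$,

$$
x_n-y_n\to0,\qquad x_{n+1}-y_n\to0,\qquad x_n-Q(x_n)\to0,\qquad y_n-T(y_n)\to0. \tag{6}
$$

Hence $(x_{n+1})_{n\in J}$ is bounded. Let $z$ be any of its cluster points. By (6), $x_n$ and $y_n$ tend to $z$ along the same subsequence, and fixed-point closedness gives $z\in X$. By (2) and (5), $c\|z\|^2\le h(z)\le\varepsilon$. Now (4) gives $\limsup_m\|x_m\|^2\le\varepsilon/c$. As $\varepsilon$ was arbitrary, $x_m\to0=x^\star$. □

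**Remark 3.1.** The corresponding inequality in [9, Lemma 3.3] contains the remainder $2\mu^2\alpha_n^2(1-\beta_n)\|\nabla f(u_n)\|^2$, which is controlled there by bounding the trajectory first. Estimating the gradient step at $y_n$ avoids this remainder.

The case distinction in [9] arises because the indices at which the distance increases may be finite or infinite in number. The tolerance $\varepsilon\lambda_n$ makes $J$ infinite in every case, while still forcing $r_n\to0$ along $J$.

## 4. Application of the Proof to Variational Inequalities in Hilbert Space

Several of the results cited in Subsection 1.3 hold in Hilbert space and for operators that need not be gradients. The brevity of our proof does not depend on giving up this generality.

A mapping $U$ satisfies the *demiclosedness condition* if $U(z)=z$ whenever $z_n\to z$ weakly and $\|z_n-U(z_n)\|\to0$. In $\mathbb R^S$ this is fixed-point closedness.

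**Theorem 4.1.** *Let $H$ be a real Hilbert space. Let $Q,T\colon H\to H$ be quasi-nonexpansive mappings that satisfy the demiclosedness condition, with $X:=\mathrm{Fix}(T)\cap\mathrm{Fix}(Q)\neq\emptyset$. Let $A\colon H\to H$ be $c$-strongly monotone and $L$-Lipschitz continuous, where $c,L>0$. Generate $(x_n)$ from $x_0\in H$ by Algorithm 3.1 with $A$ in place of $\nabla f$, under conditions* (i)–(iii). *Then $(x_n)$ converges in norm to the unique $x^\star\in X$ such that $\langle x-x^\star,A(x^\star)\rangle\ge0$ for all $x\in X$.*

*Proof.* Proposition 2.1 provides $x^\star$, and we move the origin there. Subsection 3.1 applies unchanged up to and including (6). By (6) and demiclosedness, every weak cluster point of the bounded sequence $(y_n)_{n\in J}$ lies in $X$. Hence $\liminf_{n\in J}\langle A(0),y_n\rangle\ge0$. By (5),

$$
c\|y_n\|^2\le\varepsilon-2\langle A(0),y_n\rangle\qquad(n\in J),
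$$

so $\limsup_{n\in J}\|y_n\|^2\le\varepsilon/c$. By (6) and (4), $\limsup_m\|x_m\|^2\le\varepsilon/c$, and $\varepsilon>0$ is arbitrary. □

## 5. Conclusion

Under (A1)–(A3) and conditions (i)–(iii), the convergence of Iiduka's algorithm follows from inequality (3) and the index set $J$. Outside $J$, the distance to the solution decreases by a fixed multiple of the step size. Along $J$, the iterates are bounded, asymptotically feasible, and nearly optimal. The same argument works in Hilbert space when demiclosedness replaces fixed-point closedness.
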